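\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}
\numberwithin{equation}{section}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}

\title[Strong recovery with an arbitrary kernel]{Strong recovery in group synchronization with an arbitrary observation kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In group synchronization, each edge of a directed graph carries a noisy observation of the group difference between the labels of its endpoints. We study exact recovery of all the differences (strong recovery) for an arbitrary finite group, prior and observation kernel. In particular, distinct differences may produce identically distributed observations. On the positive side, every digraph whose bipartite double is $C\log n$-connected is as informative as the complete digraph, and the information can be extracted in polynomial time. The order $\log n$ is optimal. Moreover, on digraphs of minimum degree $n/\log n$, strong recovery can be done in polynomial time whenever it is possible. On the negative side, for a kernel on a group of order $160$ there are digraphs of minimum degree $n^{1-\epsilon}$ on which strong recovery is possible but is as hard as solving random noisy 3-XOR.
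\end{abstract}
\maketitle

\section{Introduction}

Suppose that the vertices of a directed graph carry independent random labels $X(u)$ from a finite group $\fG$, and that each edge $(u,v)$ shows a noisy observation $Y(u,v)$ of $X(u)^{-1}X(v)$. Stich \cite{Stich} formulated the strong recovery problem for a general prior and observation kernel. He solved it on the complete digraph for uniform noise, by letting the products $Y(u,w)Y(w,v)$ vote, and he asked which other graphs allow such a result, mentioning dense graphs and expanders. We answer this question for every prior and every kernel that acts independently on the edges.

An example shows the main difficulty. Let $\fG=S_3$ and $Y(u,v)=X(u)^{-1}X(v)\fN_{u,v}$, where the noise $\fN_{u,v}$ is uniform on the subgroup $\{e,(23)\}$. The observation tells us only where the permutation $X(u)^{-1}X(v)$ sends the point $1$. Infinitely many observations of one edge would still leave two candidates for its difference, and in the triangle vote these candidates tie in expectation. Nevertheless the complete digraph determines all the differences. For such a kernel the graph has to do more than average out noise: it has to supply information that no single edge contains.

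Work on general graphs has concentrated on kernels without this defect. Abbe, Bandeira, Bracher and Singer \cite{ABBS} treat the group of order two, with an efficient algorithm for regular graphs that have a spectral gap. Guruswami, Hsieh, Kothari and Manohar \cite{GHKM} handle that group on arbitrary graphs through expander decompositions. Chen, Suh and Goldsmith \cite{CSG} allow general kernels and analyze maximum likelihood. Their sufficient conditions involve the smallest divergence between the laws of the observation under two distinct differences, which is zero in our example. Kernels with coinciding laws are familiar in block models, where they have been studied on homogeneous random graphs \cite{AS,YP} and random geometric graphs \cite{HOS}. For such kernels on arbitrary graphs we know of no earlier general criterion, even without a bound on running time.

We prove that vertex connectivity of order $\log n$, in the bipartite double of the graph, suffices for every kernel that works on the complete digraph, and that it suffices in polynomial time. No expansion or randomness of the graph is needed. We also prove that without a hypothesis on the double, strong recovery can be possible and yet intractable, even on very dense graphs. This is conditional on a standard hardness assumption. The evidence for computational gaps in \cite{KBK,Kun} concerns a different task, detection on the complete graph.

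Our proof uses several known ideas. Comparing vertices along paths of length two comes from \cite{Stich}. Controlling a semidefinite regression by Grothendieck's inequality goes back to \cite{SS,GV}, and voting over random subsamples is Breiman's bagging \cite{Br}. The positive result is a noisy, algorithmic relative of the theorems that high vertex connectivity forces generic rigidity \cite{Vil} and survives vertex sampling \cite{CGGHK}.

Sections 1.1 and 1.2 give the definitions and statements. The positive results are proved in Section 2 and the negative result in Section 3.

\subsection{Definitions/Problem Statement}

Throughout, $G=(V,E)$ is a digraph on $n$ vertices without loops or repeated edges. Opposite edges are allowed. We write $K_n$ for the complete digraph.

\begin{defn}
A \textit{model} $(\fG,\pi,Q)$ consists of a finite group $\fG$, a distribution $\pi$ on $\fG$, and for each $g\in\fG$ a distribution $Q(\cdot\mid g)$ on a finite alphabet $\mathcal Y$. The labels $X(u)$ are independent with law $\pi$. We set $\theta(u,v)=X(u)^{-1}X(v)$ for $(u,v)\in E$. Given $X$, the observations $Y(u,v)$ are independent with laws $Q(\cdot\mid\theta(u,v))$.
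\end{defn}

The model is fixed and known, and algorithms may use its probabilities as exact constants. The graph is part of the input. Implied constants depend only on the model.

\begin{defn}
A sequence $\{G_n\}$ has the \textit{strong recovery property} if there are estimators $T_n$ with $\P(T_n(Y)=\theta)\to1$.
\end{defn}

An edge may reveal different things about its tail and its head, so we separate the two roles.

\begin{defn}
The \textit{double} $\widehat G$ is the undirected bipartite graph with vertices $u^+,u^-$ for each $u\in V$, and an edge $u^+v^-$ for each $(u,v)\in E$. We say that $G$ is \textit{$(\kappa,r)$-connected} if $\widehat G$ has minimum degree at least $\kappa r$, and deleting fewer than $\kappa r$ vertices from $\widehat G$ always leaves at most $r$ components.
\end{defn}

Thus $G$ is $(\kappa,1)$-connected exactly when $\widehat G$ is $\kappa$-vertex-connected.

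\subsection{Main Results}

Our first result says that a well connected graph can stand in for the complete digraph.

\begin{thm}\label{T1}
For every model there are a constant $C$ and a randomized polynomial time algorithm with the following property. If $\widehat G$ is $C\log n$-vertex-connected, then with probability $1-O(1/n)$ the algorithm finds the distribution $Q(\cdot\mid X(u)^{-1}X(v))$ for all pairs $u,v\in V$, adjacent or not.

Consequently, a sequence of such digraphs has the strong recovery property if and only if $\{K_n\}$ does, and in that case strong recovery is achieved in polynomial time.
\end{thm}

For multiplicative noise the criterion is explicit.

\begin{cor}\label{C1}
Let $\pi$ be uniform and let $Y(u,v)=\theta(u,v)\fN_{u,v}$, where the $\fN_{u,v}$ are independent with an arbitrary law $\mu$ on $\fG$. Let $H=\{h\in\fG:h\mu=\mu\}$. On the graphs of Theorem \ref{T1}, strong recovery is achieved in polynomial time if $H$ contains no nontrivial normal subgroup of $\fG$, and it is impossible otherwise.
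\end{cor}

For uniform noise with flip probability $p$, this is the condition $p\ne1-1/|\fG|$ of \cite{Stich}. Our second result covers more graphs. Recovery may or may not be possible on them, but running time is not the obstacle.

\begin{thm}\label{T2}
For every model there are a constant $C$ and a randomized algorithm with the following property. Given $r$, a $(\kappa,r)$-connected digraph with $\kappa\ge C\log n$, and $Y$, it runs in time $C^rn^C$ and outputs a sample from the posterior distribution of $X$, up to expected total variation error $O(1/n)$. If some estimator of $\theta$ fails with probability $\delta$, then the edge differences of this sample fail with probability at most $2\delta+O(1/n)$.
\end{thm}

\begin{examp}
The hypotheses cover the following graphs.

(a) \textit{Expanders.} Suppose all in-degrees and out-degrees equal $d$, and the second singular value of the adjacency matrix is at most $(1-\epsilon)d$. If $t$ vertices separate $\widehat G$, the smallest remaining component has at least $d-t$ vertices, so at least $\epsilon d(d-t)/2$ edges leave it. This number is at most $dt$, which gives $t\ge\epsilon d/3$. Theorem \ref{T1} therefore applies when $d\ge3C\epsilon^{-1}\log n$.

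(b) \textit{Undirected graphs.} A $2\kappa$-vertex-connected graph with every edge observed in both directions is $(\kappa,2)$-connected, because the double of a connected graph has at most two components.

(c) \textit{Dense graphs.} Suppose all in-degrees and out-degrees are at least $n/\log n$. After $O(\log^2n)$ deletions, every component of $\widehat G$ has at least $n/\log n$ vertices. Theorem \ref{T2} applies with $r=\lceil2\log n\rceil$, so strong recovery takes polynomial time whenever it is possible.
\end{examp}

\begin{examp}
The hypothesis of Theorem \ref{T1} cannot be weakened in either of two ways.

(a) \textit{The order $\log n$ is needed.} Let all entries of $Q$ be at least $\epsilon>0$, and let $\pi$ have at least two atoms, the smallest of mass $\pi_*$. Suppose $G$ has no isolated vertex and total degrees at most $\Delta$. As in \cite{Stich}, take an independent set of size at least $n/(\Delta+1)$. Given $Y$ and all labels outside this set, the labels inside are independent, and each takes every possible value with probability at least $\pi_*\epsilon^\Delta$. So every estimator succeeds with probability at most $(1-\pi_*\epsilon^\Delta)^{n/(\Delta+1)}$, which tends to zero if $\Delta\le c\log n$ with $c$ small. Expanders of this degree have doubles with connectivity of order $\log n$.

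(b) \textit{Edge connectivity is not enough.} In the $S_3$ example with uniform prior, take two copies of $K_{n/2}$ and add all edges from the first copy to one vertex $v$ of the second. The double is $(n/2-1)$-edge-connected. Multiplying the labels of the first copy on the left by $X(v)(23)X(v)^{-1}$ changes $\theta$ but not the law of $Y$.
\end{examp}

Our negative result is a reduction from \textit{noisy 3-XOR}. In this problem one must find a uniformly random $s\in\Z_2^N$ from $M=\lceil N\log^2N\rceil$ independent samples. Each sample consists of three distinct random indices $i,j,k$ and the bit $s_i+s_j+s_k$, flipped with probability $1/4$. It is a standard assumption that no polynomial time algorithm does this with high probability, even from $N^{1.4}$ samples; see \cite{Al,ABW}.

\begin{thm}\label{T3}
There is a model with $\fG=\Z_2\wr\Z_5$ and uniform prior such that, for all $N\ge4$ and $m\ge N^2$, there is a random digraph $G$ on $n=m(N+1)^5$ vertices with the following properties.
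\begin{enumerate}
\item All in-degrees and out-degrees are at least $m$, and $G$ remains strongly connected after the deletion of fewer than $m$ vertices.
\item Some estimator finds $\theta$ from $(G,Y)$ with probability tending to one as $N\to\infty$.
\item An algorithm that finds $\theta$ from $(G,Y)$ with probability $\delta$ in time $t$ yields one that solves noisy 3-XOR with probability $\delta$ in time $t+n^{O(1)}$.
\end{enumerate}
\end{thm}

Take $m$ to be a large power of $N$. Under the assumption, no polynomial time algorithm achieves strong recovery on all recoverable sequences of minimum degree $n^{1-\epsilon}$. If noisy 3-XOR requires time $\exp(N^c)$ for some $c>0$, then $m=\lceil\exp(N^{c/2})\rceil$ gives the same conclusion at minimum degree $n/(\log n)^{O(1/c)}$. In that case Example 1(c) is optimal up to the power of the logarithm.

\section{Synchronization on Well Connected Graphs}

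Two edges with a common head give a little evidence about whether their tails have equivalent labels. A semidefinite program pools this evidence over a small random part of the graph, and it gives the right answer for most pairs. Since the part is small, a vote over many parts is right with very high probability for those pairs. We identify the reliable pairs in advance by simulating the model. We then use them to enlarge the sets of vertices on which the answer is known. Connectivity will guarantee that there is always enough evidence for one more step.

For $x$ in the support of $\pi$, the \textit{tail type} of $x$ is the family of laws $Q(\cdot\mid x^{-1}z)$, indexed by $z$ in the support of $\pi$. The \textit{head type} of $z$ is the same family indexed by $x$. Write $a_u$ and $b_u$ for the tail and head types of $X(u)$. The law of $Y(u,v)$ given $X$ is a function $W(\cdot\mid a_u,b_v)$ of the types. Distinct tail types give different laws against some head type, and vice versa. Let $\mathcal A$ be the set of tail types, let $q=|\mathcal A|$, and let $\pi_*$ be the smallest positive value of $\pi$.

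Call a matrix indexed by $\mathcal A$ \textit{separating} if it is the Gram matrix of distinct vectors of norm at most one. For such a matrix $S$ we have $S(a,a)+S(a',a')-2S(a,a')>0$ whenever $a\ne a'$. Hence its rows are distinct, and the identity is the only permutation $\tau$ that maximizes $\sum_aS(a,\tau(a))$. With $b$ the head type of a $\pi$-random element, the matrix
\begin{equation}\label{S}
S(a,a')=\E\sum_{y\in\mathcal Y}W(y\mid a,b)W(y\mid a',b)
\end{equation}
is separating. It gives the probability that two edges with a common head and tail types $a,a'$ show the same observation.

The letter $K$ denotes constants that depend only on the model. We fix a constant $h\ge24$ that is sufficiently large in terms of these, and set
\[
\rho=\frac1{100\log n},\qquad \ell=\lceil h/\rho\rceil,\qquad \eta=\frac{\pi_*^2}{30}.
\]
In this section $G$ is $(\kappa,r)$-connected, and $C$ is large enough that $\kappa\ge h\ell$. Any fixed set of $\ell$ vertices contains every tail type, except with probability $O(n^{-10})$.

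\begin{lemma}\label{L1}
Let $S^*$ be a positive semidefinite $L\times L$ matrix with diagonal entries at most one, and let $F$ be a nonempty finite set. For each $c$ in a finite index set, let $\mu_c,\nu_c\in[0,\infty)^L$, and let $D_c=(p_{c,y},p'_{c,y})_{y\in F}$ be random vectors with $0\le p_{c,y}\le\mu_c$ and $0\le p'_{c,y}\le\nu_c$ entrywise. Suppose that the $D_c$ are independent and that
\[
\E\sum_{y\in F}p_{c,y}(i)p'_{c,y}(j)=\mu_c(i)\nu_c(j)S^*_{ij}.
\]
Select each $c$ independently with probability $\rho$. From the triples $(\mu_c,\nu_c,D_c)$ of the selected indices one can compute in polynomial time a matrix $Z$ such that
\[
\E\sum_c\sum_{i,j}\mu_c(i)\nu_c(j)(Z_{ij}-S^*_{ij})^2\le K|F|\sqrt{L\Lambda/\rho},
\]
where $\Lambda=\sum_c\bigl(\|\mu_c\|_2^2\|\nu_c\|_1^2+\|\mu_c\|_1^2\|\nu_c\|_2^2\bigr)$.
\end{lemma}

\begin{proof}
Let $\xi_c$ indicate that $c$ is selected, and put
\[
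A=\rho^{-1}\sum_c\xi_c\,\mu_c\nu_c^{\top},\qquad A'=\rho^{-1}\sum_c\xi_c\sum_yp_{c,y}(p'_{c,y})^{\top}.
\]
Let $Z$ minimize the convex function $\Phi(Z)=\sum_{i,j}(A_{ij}Z_{ij}^2-2A'_{ij}Z_{ij})$ over the set $\mathcal Z$ of positive semidefinite matrices with diagonal entries at most one. The numerical error can be made $2^{-n}$ in polynomial time, and we ignore it.

Let $\bar\Phi$ be the same function with $A,A'$ replaced by their means. The sum to be bounded equals $\bar\Phi(Z)-\bar\Phi(S^*)$, which is at most $2\sup_{\mathcal Z}|\Phi-\bar\Phi|$. Write $\|D\|=\max s^\top Dt$, where $s,t$ range over $\{\pm1\}^L$. Grothendieck's inequality gives $|\langle D,Z\rangle|\le2\|D\|$ for $Z\in\mathcal Z$, and $\mathcal Z$ is closed under entrywise squaring. So it suffices to bound $\E\|A-\E A\|$ and $\E\|A'-\E A'\|$.

By symmetrization and the triangle inequality, these are bounded by $|F|+1$ terms of the form $K\rho^{-1}\E\|\sum_cg_c\xi_cp_c(p_c')^\top\|$. Here the $g_c$ are independent standard Gaussians, $0\le p_c\le\mu_c$ and $0\le p'_c\le\nu_c$. Condition on everything but the Gaussians. For sign vectors $s,t,\tilde s,\tilde t$ we have
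\[
\bigl(\langle p_c,s\rangle\langle p_c',t\rangle-\langle p_c,\tilde s\rangle\langle p_c',\tilde t\rangle\bigr)^2
\le2\|\nu_c\|_1^2\langle p_c,s-\tilde s\rangle^2+2\|\mu_c\|_1^2\langle p_c',t-\tilde t\rangle^2.
\]
By the Sudakov--Fernique inequality, a centered Gaussian process with smaller increments has a smaller expected maximum. Therefore the conditional expectation of the norm is at most
\[
\sqrt2\,\E_g\Bigl\|\sum_cg_c\xi_c\|\nu_c\|_1\,p_c\Bigr\|_1+\sqrt2\,\E_g\Bigl\|\sum_cg_c\xi_c\|\mu_c\|_1\,p'_c\Bigr\|_1.
\]
By the Cauchy--Schwarz inequality, the mean of this expression is at most $2\sqrt{2L\rho\Lambda}$.
\end{proof}

The algorithm maintains a list of subsets of $V$ called \textit{bodies}. Each body has at least $3\ell$ vertices and comes with its partition according to tail type. The classes of the partition are not named, and bodies may overlap. A vertex in no body is \textit{loose}. We write $k$ for the number of bodies and $s$ for the number of loose vertices. Initially $k=0$ and $s=n$.

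The successive bodies, and the rules for computing their partitions, are chosen by a \textit{planner} who sees $G$ but not the data. They are therefore independent of $(X,Y)$. When analyzing a rule we assume that it is given the correct partitions of the current bodies. A union bound will justify this at the end.

Write $Y(u,v)$ as a function of $X(u)$, $X(v)$ and an independent random seed. We call the labels and the seeds the \textit{variables}. They are independent.

\begin{defn}
A \textit{test} for a pair of vertices $(z,z')$ is a randomized polynomial time procedure that guesses a prescribed function of $(a_z,a_{z'})$. It may look at observations and ask whether two vertices of a body have the same tail type. Its coin tosses must determine a set of variables outside which its answer does not depend on the data. Each variable other than $X(z),X(z')$ must lie in this set with probability at most $\rho$. The \textit{error} of the test is the probability of a wrong guess, over both the data and the coins.
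\end{defn}

\begin{lemma}\label{L2}
If a test has error at most $3\eta$, then the most frequent answer in $n$ runs on the same data is wrong with probability $O(n^{-10})$.
\end{lemma}

\begin{proof}
Condition on $X(z)$ and $X(z')$. The conditional error is at most $3\eta/\pi_*^2=1/10$. For an outcome $R$ of the coins, let $f_R$ indicate a wrong guess, and let $\bar f=\sum_R\P(R)f_R$.

Finner's inequality \cite{Fin} concerns nonnegative functions $g_R$ of independent variables and weights $\lambda_R\ge0$. It states that $\E\prod_Rg_R^{\lambda_R}\le\prod_R(\E g_R)^{\lambda_R}$ if, for each variable, the functions depending on it have total weight at most one. Apply it with $\lambda_R=\P(R)/\rho$ and $g_R=\exp(f_R-\E f_R)$. Since $\E g_R\le e^{1/8}$, we obtain $\E\exp((\bar f-\E\bar f)/\rho)\le e^{1/(8\rho)}$. Hence
\[
\P(\bar f\ge1/3)\le\exp\Bigl(-\frac1\rho\Bigl(\frac13-\frac1{10}-\frac18\Bigr)\Bigr)\le n^{-10}.
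\]
When $\bar f<1/3$, more than half of the runs are correct, except with probability $e^{-\Omega(n)}$.
\end{proof}

The planner estimates the error of a test by running it on $n$ simulated data sets, and \textit{approves} it if the estimate is at most $2\eta$. Only polynomially many tests will be examined. So, except with probability $e^{-\Omega(n)}$, all those with error at most $\eta$ are approved, and all approved tests satisfy Lemma \ref{L2}. We assume this from now on.

We say that a set \textit{can be settled} if the planner can find it in polynomial time, together with a polynomial time rule that computes its partition by tail type with error probability $O(n^{-8})$.

\begin{lemma}\label{L3}
If $s>\ell k/400$, then a set of at least $3\ell$ vertices containing a loose vertex can be settled.
\end{lemma}

\begin{proof}
For each $v$, let $M_v$ be the set of loose in-neighbors of $v$. If it has fewer than $24\ell$ elements, add other in-neighbors until it has exactly $24\ell$. Color $V$ with colors $1,2,3$ so that each color occupies at least a quarter of every $M_v$ and of every out-neighborhood. A random coloring does this with high probability, by Hoeffding's inequality. Rename the colors so that at least $s/3$ loose vertices have color $1$.

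Let $M_v^i$ be the part of $M_v$ of color $i$, and let $P_v$ be the set of loose vertices in $M_v^1$. A \textit{center} is a vertex $v$ of color $2$ with $P_v\neq\emptyset$. Summing over centers, we have
\[
T:=\sum_v|P_v|\ge s\kappa/12.
\]
For $u\in M_v^1$ put $w_v(u)=\mathbf 1_{u\in P_v}+|P_v|/|M_v^1|$. These weights are at most $2$ and sum to $2|P_v|$.

Assign each vertex that is not loose to one body containing it. Let $U$ contain each vertex of color $1$ or $3$ independently with probability $\rho$. Divide $U$ into \textit{nodes} as follows. Each loose vertex is a node by itself, and two other vertices share a node if they have the same assigned body and the same tail type. The number $L$ of nodes satisfies $\E L\le\rho s+qk\le K\rho s$. Let $e_u$ be the unit vector of the node containing $u$, and define
\[
\mu_v=\sum_{u\in U\cap M_v^1}w_v(u)e_u,\qquad \nu_v=\frac1{\rho|M_v^3|}\sum_{u\in U\cap M_v^3}e_u.
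\]
Define $p_{v,y}$ and $p'_{v,y}$ by the same sums restricted to those $u$ with $Y(u,v)=y$. Conditionally on $U$ and on all labels of colors $1$ and $3$, these vectors are independent for different centers. They satisfy the hypotheses of Lemma \ref{L1}, with $S^*$ given by \eqref{S} at the types of the nodes.

We next bound $\E\Lambda$. The sets $U\cap M_v^1$ and $U\cap M_v^3$ are independent, and
\[
\E\|\mu_v\|_1^2\le4\rho^2|P_v|^2+4\rho|P_v|,\qquad \E\|\nu_v\|_1^2\le2.
\]
If $|M_v|=24\ell$, then $\rho|P_v|\le48h$, and the bound $\|\cdot\|_2\le\|\cdot\|_1$ shows that $v$ contributes at most $Kh\rho|P_v|$. If $|M_v|>24\ell$, then all vertices of $M_v$ are loose and lie in distinct nodes, so
\[
\E\|\mu_v\|_2^2\le4\rho|P_v|,\qquad \E\|\nu_v\|_2^2=\frac1{\rho|M_v^3|}\le\min\Bigl(1,\frac4{\rho|P_v|}\Bigr).
\]
In this case $v$ contributes at most $K\rho|P_v|$. Thus $\E\Lambda\le Kh\rho T$.

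For $z$ of color $1$ and $z'$ of color $3$, consider the following way to guess $S(a_z,a_{z'})$. Sample $U$ conditioned to contain $z$ and $z'$, compute $Z$ by Lemma \ref{L1}, and round its entry at the nodes of $z,z'$ to the nearest value taken by $S$. This uses only the labels in $U$, the labels of the selected centers, and the seeds of edges into those centers. It is therefore a test. Its error $\varepsilon(z,z')$ is at most $K$ times the mean square error of that entry.

A given pair $z,z'$ lies in the unconditioned set $U$ with probability $\rho^2$. Averaging Lemma \ref{L1} over $U$ and the labels therefore gives
\[
\rho\sum_v\frac1{|M_v^3|}\sum_{z\in M_v^1}\sum_{z'\in M_v^3}w_v(z)\varepsilon(z,z')\le K\sqrt{\E L\,\E\Lambda/\rho}\le K\sqrt{h\rho sT}.
\]
The left side equals $\rho\sum_v|P_v|(\varepsilon_v+\varepsilon_v')$, where $\varepsilon_v$ and $\varepsilon'_v$ are the averages of $\varepsilon$ over $P_v\times M_v^3$ and $M_v^1\times M_v^3$. Since $\rho\kappa\ge h^2$, some center satisfies
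\[
\varepsilon_v+\varepsilon_v'\le K\sqrt{\frac{hs}{\rho T}}\le\frac K{\sqrt h}\le\frac\eta8.
\]

Let $B_v$ consist of those $z\in M_v^1$ whose tests are approved for at least three quarters of the $z'\in M_v^3$. For the center just found, Markov's inequality shows that $B_v$ contains at least half of $P_v$ and at least half of $M_v^1$. The planner can thus find a center for which $B_v$ contains a loose vertex and has at least $3\ell$ elements.

Any two vertices $z_1,z_2\in B_v$ have at least $3\ell$ common approved partners $z'$. These include every tail type, except with probability $O(n^{-10})$. Since the rows of $S$ are distinct, $a_{z_1}=a_{z_2}$ then holds exactly when $S(a_{z_1},a_{z'})=S(a_{z_2},a_{z'})$ for all common partners. Lemma \ref{L2} supplies these values.
\end{proof}

When few vertices are loose, we merge two bodies instead. An \textit{exit} of a body $B$ is a triple $(u,v,u')$ with $u\in B$, $u'\notin B$ and $(u,v),(u',v)\in E$. For each body, choose greedily a maximal family of vertex-disjoint exits. Call the body \textit{open} if this family has at least $\ell$ members, and \textit{closed} otherwise.

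\begin{lemma}\label{L4}
If every two bodies share fewer than $\ell$ vertices, then at most $r$ bodies are closed.
\end{lemma}

\begin{proof}
Let $B$ be closed, and let $D_B$ be the set of vertices in its family of exits. Then $|D_B|<3\ell\le|B|$. Delete both copies of $D_B$ from $\widehat G$. By maximality of the family, for each $u\in B\setminus D_B$ the component of $u^+$ contains no $z^+$ with $z\notin B$. Such a $u$ exists, so the degree condition gives $|B|\ge\kappa r-3\ell$.

Suppose that $r+1$ bodies are closed, and let $D$ be the union of their sets $D_B$. Then $|D|<6\ell r$. Since $\kappa r-3\ell>7\ell r$, each of these bodies has a vertex outside $D$ and outside the other $r$ bodies. After both copies of $D$ are deleted, the plus copies of these $r+1$ vertices lie in distinct components. As $2|D|<\kappa r$, this contradicts $(\kappa,r)$-connectivity.
\end{proof}

\begin{lemma}\label{L5}
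If $s\le\ell k/400$ and $k\ge2r$, then the union of some two bodies can be settled.
\end{lemma}

\begin{proof}
If two bodies share $\ell$ vertices, their intersection contains every tail type except with probability $O(n^{-10})$, and it matches up the two partitions. Otherwise at least $k/2$ bodies are open by Lemma \ref{L4}. Take $\ell$ disjoint exits from each, remembering which body each exit belongs to. Color $V$ with three colors and keep the exits whose vertices have colors $1,2,3$ in this order. The method of conditional expectations finds a coloring that keeps at least $\ell k/54$ exits.

We arrange these exits into \textit{stars}. A star has a center and at least two \textit{legs} of a common length $j\in\{0,1,2\}$. The legs meet only at the center and belong to distinct bodies, and each starts at a vertex of its body. We form four families in turn.
\begin{enumerate}
\item Group the exits by their first vertex. Each group of size at least two gives a star centered there, with legs of length $0$.
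\item Group the remaining exits by their second vertex. Each group of size at least two gives a star centered there, with legs $(u,v)$.
\item Group the remaining exits by their third vertex. Each group of size at least two gives a star centered there, with legs $(u,v,u')$.
\item The exits still remaining are disjoint, so at most $s$ of them end at a loose vertex. Discard those. Every other exit $(u,v,u')$ ends in a different body, and gives a star centered at $v$ with legs $(u,v)$ and $(u',v)$.
\end{enumerate}
The legs of a star belong to distinct bodies because the exits of one body are disjoint. The coloring and the order of the steps ensure that the stars in any one family are vertex-disjoint.

Some family accounts for at least $(\ell k/54-s)/4\ge\ell k/250$ exits, and we use only that family. Split the legs of each star $c$ into two halves of equal size $t_c$, dropping one leg if necessary. Then $T:=\sum_ct_c\ge\ell k/750$.

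The \textit{record} of a leg is the list of its $j$ observations. Define
\[
\varphi_a(x,y)=\P(\text{the start has tail type $a$ and the record is $y$}\mid\text{the center has label $x$}).
\]
We claim that the functions $\varphi_a$ are distinct. For $j=0$ they indicate disjoint nonempty sets. For $j=1,2$, summing over $y$ gives the probability of the type $a$. Dividing by it, we recover the law of the record given $a$ and $x$. For $j=1$ this law is $W(\cdot\mid a,b)$, where $b$ is the head type of $x$. For $j=2$ the two entries of the record agree with probability $S(a,a')$, where $a'$ is the tail type of $x$. In both cases $a$ is determined as $x$ varies. It follows that
\[
S_j(a,a')=\sum_{x,y}\pi(x)\varphi_a(x,y)\varphi_{a'}(x,y)
\]
is separating.

For each body $B$, take an independent uniform permutation $\sigma_B$ of $\mathcal A$, and call $\sigma_B(a_u)$ the \textit{name} of $u$ in $B$. For any given vertices of $B$, the algorithm can generate names with this law by assigning distinct random names to the classes they meet. The nodes are now the $L=qk$ pairs $(B,i)$ with $i\in\mathcal A$.

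Let $\mu_c$ indicate the nodes of the bodies in the first half of the star $c$. For such a body, let $p_{c,y}(B,i)$ indicate that its leg starts at a vertex named $i$ and has record $y$; the other entries are zero. Define $\nu_c$ and $p'_{c,y}$ in the same way from the second half, and divide them by $t_c$. Different stars are independent, and the legs of one star are independent given the label of its center. So, conditionally on the permutations, Lemma \ref{L1} applies with
\[
S^*_{(B,i),(B',i')}=S_j(\sigma_B^{-1}(i),\sigma_{B'}^{-1}(i')),\qquad \Lambda=2q^3T.
\]
In its conclusion, each pair $B,B'$ in opposite halves of $c$ has weight $1/t_c$, and these weights sum to $T$. Hence some distinct bodies $B,B'$ satisfy
\begin{equation}\label{block}
\E\sum_{i,i'}\bigl(Z-S^*\bigr)_{(B,i),(B',i')}^2\le K\sqrt{\frac k{\rho T}}\le\frac K{\sqrt h}.
\end{equation}

Let $\tau$ be a permutation maximizing $\sum_iZ_{(B,i),(B',\tau(i))}$. Since $S_j$ is separating, $\tau=\sigma_{B'}\sigma_B^{-1}$ whenever the sum in \eqref{block} is below a constant depending on the model. For large $h$, this holds with probability at least $1-\eta$.

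For distinct $z\in B$ and $z'\in B'$, guess that $a_z=a_{z'}$ exactly when $\tau$ maps the name of $z$ to the name of $z'$. Apart from $X(z)$ and $X(z')$, this uses only the variables of the selected stars. The stars are disjoint, so it is a test, and its error is at most $\eta$. The planner can therefore find two bodies for which all these tests are approved. Lemma \ref{L2} then gives the partition of their union.
\end{proof}

\begin{lemma}\label{L6}
In polynomial time, and with probability $1-O(1/n)$, one can find fewer than $2r$ bodies covering all but $\ell r$ vertices, together with their correct partitions. The bodies are independent of the data.
\end{lemma}

\begin{proof}
While Lemma \ref{L3} or Lemma \ref{L5} applies, add the new body or merge the two bodies. The first step decreases $s$ and increases $k$ by one. The second preserves $s$ and decreases $k$ by one. So the process stops within $2n$ steps, with $k<2r$ and $s\le\ell k/400$. Up to the first mistake, every rule receives correct partitions. A union bound over the steps finishes the proof.
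\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Lemma \ref{L6}. Every vertex has at least $\kappa/2$ in-neighbors that are not loose. For large $C$, Hoeffding's inequality shows that the following event $\mathcal E$ has probability $1-O(1/n)$.
\begin{itemize}
\item For each $v$ and each tail type $a$, some of these in-neighbors $u$ have $a_u=a$. The empirical law of their observations $Y(u,v)$ is closer to $W(\cdot\mid a,b_v)$ than to any other law of the form $Q(\cdot\mid g)$.
\item The corresponding statement holds for each $u$ and each head type, with all out-neighbors of $u$.
\end{itemize}

There are at most $(q!)^{2r}$ ways to assign distinct tail types to the classes of each body. For each of them, use the first item to compute all head types, and then the second to compute all tail types. Discard the attempt if an inconsistency arises. On $\mathcal E$, the correct assignment produces the true types. We thus obtain a set $\mathcal L$ of at most $(q!)^{2r}$ candidates that contains $(a_u,b_u)_{u\in V}$ with probability $1-O(1/n)$.

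The posterior probability of a candidate $(a',b')$ is proportional to
\[
\prod_{u\in V}\pi\{x:x\text{ has types }a'_u,b'_u\}\prod_{(u,v)\in E}W(Y(u,v)\mid a'_u,b'_v).
\]
Draw a member of $\mathcal L$ with these weights, answering arbitrarily if they all vanish. Then draw each label independently from $\pi$ conditioned on its two types. The result has the posterior law conditioned on the types lying in $\mathcal L$. Its total variation distance from the posterior is the posterior mass outside $\mathcal L$, and the mean of this mass is $O(1/n)$.

Finally, if $X'$ is an exact posterior sample, then $(X',Y)$ has the same law as $(X,Y)$. An estimator with failure probability $\delta$ therefore agrees with the edge differences of both $X$ and $X'$ with probability at least $1-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For $r=1$, Lemma \ref{L6} gives a single body. On $\mathcal E$ we learn, for each class of that body and each vertex $v$, the law of an observation from that class to $v$. Two vertices have the same head type exactly when all these laws agree, so we obtain the partition of $V$ by head type. The second item of $\mathcal E$ then gives $W(\cdot\mid a_u,b_v)$ for all $u,v$.

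With these laws we can generate observations on $K_n$ for the same labels $X$. Strong recovery on $\{K_n\}$ therefore implies strong recovery on $\{G_n\}$, and Theorem \ref{T2} achieves it in polynomial time. Conversely, $G_n$ is a connected spanning subgraph of $K_n$, so its edge differences determine those of $K_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The law $g\mu$ determines the coset $gH$. So Theorem \ref{T1} gives $X(u)^{-1}X(v)H$ for all $u,v$. The element $X(u)^{-1}X(u')$ maps $X(u')^{-1}X(v)H$ to $X(u)^{-1}X(v)H$ for every $v$. With high probability every element of $\fG$ occurs as a label, so we know how this element acts on $\fG/H$. If $H$ contains no nontrivial normal subgroup, the action is faithful and the element is determined.

If some $g\ne e$ lies in a normal subgroup contained in $H$, then replacing one label $X(v)$ by $X(v)g$ changes $\theta$ but not the posterior probability. No estimator then succeeds with probability greater than $1/2$.
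\end{proof}

\section{Hardness of Synchronization on Dense Graphs}

We construct a dense graph whose double has many components. Its observations determine the labels up to a large family of symmetries. A few additional edges then break these symmetries, but each reveals only a noisy parity of three unknown bits.

Write the elements of $\fG=\Z_2\wr\Z_5$ as pairs $(f,t)$, with $f:\Z_5\to\Z_2$ and $t\in\Z_5$. The product is $(f,t)(f',t')=(f+f'(\cdot-t),t+t')$, so
\[
(f,t)^{-1}(f',t')=\bigl((f+f')(\cdot+t),\,t'-t\bigr).
\]
On input $(f,t)$, the kernel outputs $t$. If $t=1$, it also outputs a uniformly random three-element set $I\subset\{1,2,3,4\}$ and the bit $\sum_{i\in I}f(i)$, flipped with probability $1/4$.

Write $X(u)=(f_u,t_u)$. An edge $(u,v)$ reveals $t_v-t_u$, and when this equals $1$ it reveals $I$ and a noisy copy of
\begin{equation}\label{parity}
\sum_{i\in I}(f_u+f_v)(t_u+i).
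\end{equation}
Note that the indicator vectors of the four possible sets $I$ form a basis of $\Z_2^4$.

The vertex set consists of a \textit{block} of $m$ vertices for each word $w=w_0w_1w_2w_3w_4$ over $\{0,\dots,N\}$. There is a \textit{regular} edge from each vertex of the block $w_0w_1w_2w_3w_4$ to each other vertex of every block of the form $w_1w_2w_3w_4w_5$. These edges form a blow-up of the de Bruijn digraph. We add $M=\lceil N\log^2N\rceil\le m$ vertex-disjoint \textit{probe} edges. For each probe, independently choose distinct uniform letters $w_1,\dots,w_4\in\{1,\dots,N\}$, and join a vertex of the block $0w_1w_2w_3w_4$ to a vertex of the block $00000$. No probe is a regular edge.

Let $\mathcal D$ be the set of functions $d:\Z_5\times\{0,\dots,N\}\to\Z_2$ with $d(\cdot,0)=0$. For $d\in\mathcal D$, define a labeling $X^d$ by adding $d(t_u+i,w_i)$ to $f_u(t_u+i)$, for each block $w$, each vertex $u$ of that block, and $0\le i\le4$. On a regular edge with $t_v=t_u+1$, the changes at the two ends cancel in \eqref{parity}. On a probe with $t_v=t_u+1$, the parity \eqref{parity} changes by
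\begin{equation}\label{change}
\sum_{i\in I}d(t_u+i,w_i).
\end{equation}

\begin{lemma}\label{L7}
With probability tending to one, one can determine from the regular edges the set of left translates of the labelings $X^d$, $d\in\mathcal D$.
\end{lemma}

\begin{proof}
The observations give the $t_u$ up to a common shift, which is a left translation. We may therefore regard the $t_u$ as known. With high probability, each value of $t$ occurs at least $m/6$ times in each block.

For a word $x$ of length four and $t\in\Z_5$, the \textit{cell} $(x,t)$ has tails and heads. Its tails are the vertices with $t_u=t$ in blocks ending with $x$. Its heads are the vertices with $t_v=t+1$ in blocks beginning with $x$. Every tail is joined to every head. For each vertex $u$ of the cell, put $F_u=(f_u(t+i))_{i=1}^4$.

Fix two tails $u,u'$ and a set $I$, and consider the heads at which both edges report $I$. At each such head, the two reported bits add up to $\sum_{i\in I}(F_u+F_{u'})_i$ with probability $5/8$. Majority votes therefore give $F_u+F_{u'}$. Votes over the tails then give $F_u+F_v$ for each head $v$. Each vote fails with probability $e^{-\Omega(m)}$, and $n$ is polynomial in $m$, so all votes are correct with high probability.

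Consider any labeling with these $t_u$ and these differences within cells. In each cell $(x,t)$ and for each $1\le i\le4$, it differs from $X$ at the coordinate $\xi=t+i$ by a single bit $d(\xi;x,i)$ common to the whole cell. A vertex of the block $w$ with $t_u=t$ is a tail of the cell $(w_1w_2w_3w_4,t)$ and a head of the cell $(w_0w_1w_2w_3,t-1)$. These two cells cover all five of its coordinates. The three coordinates they share give
\[
d(\xi;w_1w_2w_3w_4,i)=d(\xi;w_0w_1w_2w_3,i+1),\qquad i=1,2,3.
\]
Thus $d(\xi;x,i)$ is unchanged when we slide the window $x$ by one place, inserting any letter, as long as the marked letter $x_i$ stays in the window. Slide until the marked letter is last, and then until it is first, inserting zeros. This shows that $d(\xi;x,i)=d(\xi;x_i000,1)$ depends only on $\xi$ and $x_i$. A left translation by an element $(f,0)$ makes it vanish when $x_i=0$.

So every such labeling is a translate of some $X^d$. Conversely, every $X^d$ has the same differences within cells as $X$.
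\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The degree bound in (1) is immediate. Deleting fewer than $m$ vertices leaves every block nonempty, and the de Bruijn digraph is strongly connected. This proves (1).

For (2), choose among the labelings of Lemma \ref{L7} one that agrees with the most probe bits. Fix $d\in\mathcal D$ with exactly $j\ge1$ nonzero values. There is $\xi$ such that $d(\xi,\cdot)$ has at least $j/5$ nonzero values. A given probe satisfies $t_v=t_u+1=\xi$ and $d(\xi,w_1)=1$ with probability at least $j/(125N)$. In that case at least one of the four sets $I$ makes \eqref{change} nonzero. So the probes independently distinguish $X^d$ from $X$, each with probability at least $j/(500N)$.

If $J$ probes distinguish them, then $X^d$ does at least as well as $X$ only if at least half of those bits are flipped. This has probability at most $(\sqrt3/2)^J$. Hence the probability that some $d\ne0$ does at least as well is at most
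\[
\sum_{j=1}^{5N}(5N)^j\exp\Bigl(-\Bigl(1-\frac{\sqrt3}2\Bigr)\frac{jM}{500N}\Bigr),
\]
which tends to zero.

For (3), take a noisy 3-XOR instance with secret $s$. Put $s_0=0$ and $d(\xi,i)=s_i$. We turn each sample into a probe. Choose $I$ uniformly, place the three indices of the sample at the positions $I$ of the word $w_1w_2w_3w_4$, and fill the remaining position with a uniform unused index. The word is a uniform sequence of distinct letters, independent of $I$. So the resulting graph has the required law.

Now draw a uniform labeling $X_0$, and let $X=X_0^d$. We do not know $X$, but it is uniform and independent of the graph, the sets $I$ and the noise. We generate the observations on regular edges from $X_0$, since they have the same law under $X$. On a probe we report $t_v-t_u$. If this equals $1$, we also report $I$ and the sum of the sample bit and the parity \eqref{parity} of $X_0$. By \eqref{change}, this is the parity of $X$, flipped with probability $1/4$.

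We have produced $(G,Y)$ with exactly the law of the model. If the algorithm finds $\theta$, then we know $X$, because $G$ is connected and $X=X_0$ on the block $00000$. Comparing $X$ with $X_0$ reveals $s$.
\end{proof}

\section{Conclusion/Open Questions}

For every fixed model, logarithmic vertex connectivity of the double makes a graph as good as the complete digraph, both statistically and computationally. High connectivity of the digraph itself does not, if noisy 3-XOR is hard. The proofs in Section 2 use the group only to define $\theta$. Recovery of the laws and sampling from the posterior therefore hold equally for independent labels from any finite set and any kernel $Q(\cdot\mid X(u),X(v))$. This includes directed block models with any fixed number of communities on an arbitrary host graph.

Three questions remain. Our constant $C$ is far from optimal; what is its sharp value for a given model? Our planner simulates the model; can the kernel instead be unknown? Finally, which pairs of a group and a kernel admit a hardness result like Theorem \ref{T3}?

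\end{document}
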